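# The transverse degree and the optimal regularity of partially stabilizing feedback for nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stabilization of a part $y$ of the state of a control-affine system. The vector fields are smooth with bounded derivatives and satisfy a uniform Lie bracket rank condition, of any order, with respect to $y$. We introduce the transverse degree $s$, a degree of nonholonomy in which motions tangent to the target $\{y=0\}$ are not counted. We construct periodic feedback laws under which $y$ decays exponentially, with overshoot $O(\|y(0)\|^{1/s})$, if the drift satisfies a tangency condition. Otherwise they give practical stabilization. With sampling, this holds for every $s$. For classical solutions it holds if $s\le2$, and for $s\ge3$ under an adapted frame condition. If $s=1$, the feedback is smooth.

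Conversely, consider driftless systems that are periodic in the remaining variables and whose input matrix for $y$ has constant rank near the target. For them, Lipschitz feedback can give exponential $y$-stability if and only if $s=1$. Moreover, $1/s$ is the best Hölder exponent of a sampled feedback that keeps the target invariant and gives a linear decay estimate at the sampling instants. For $s\ge3$, this last statement assumes that certain bracket spaces have constant dimension.

## 1 Introduction

In many tasks for nonholonomic systems, only some coordinates have to reach prescribed values. A wheeled robot may have to arrive at a point, or follow a leader, with no condition on its heading. These are problems of partial stabilization: the state is split as $x=(y,z)$, and only $y$ is driven to zero.

Grushkovskaya and Zuyev [1, Theorem 1] treated systems in which the $y$-components of the control fields and of their brackets of length two span the $y$-space. Their periodic feedback is Hölder continuous with exponent $1/2$ and is evaluated at sampled states. It gives practical stabilization under a bounded drift. If the $y$-component of the drift and several related derivatives vanish at $y=0$, it gives exponential convergence with overshoot of order $\|y(0)\|^{1/2}$. The practical result was extended to reference curves in [2]. Both papers remark that brackets of length three can be handled similarly.

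More is known about stabilizing the whole state of a driftless system. Smooth periodic stabilizers exist under the rank condition [3]. Exponential convergence is obtained with nonsmooth laws, either homogeneous [4, 5] or sampled [6, 7], and faster practical convergence is obtained in [8]. Lipschitz laws cannot give exponential stability in the underactuated case [4]. Classical solutions under controls of the type used in [1] were studied in [9], for brackets of length two and under additional Lyapunov conditions.

These results do not tell how regular a *partial* stabilizer can be. The answer differs from the full-state case because the system may keep moving inside the target. Particular forms of this effect are known from tracking with persistent excitation [10] and from the stabilization of closed orbits [11].

The contribution of this paper is threefold. All results assume smooth vector fields with bounded derivatives.

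1. We allow brackets of any length and replace the exponent $1/2$ by $1/s$, where $s$ is the transverse degree (Theorem 2). Under the rank condition of [1], $s\le2$. One can have $s=1$ even when arbitrarily long brackets are needed.
2. We remove sampling for $s\le2$, and for larger $s$ under a frame condition (Theorem 1). For $s=1$ the feedback is smooth, and exponential stability requires only that the drift be tangent to the target.
3. For driftless systems satisfying constant rank conditions, we prove matching lower bounds (Theorem 3 and Corollary 1).

Several tools are borrowed. Following a reference motion and then retracing it is Coron's return method [3]. The approximation of bracket flows goes back to [12] and was used in closed loop in [5]. Lemma 3 is the construction of privileged coordinates [13], in the version along a submanifold found in [14].

The results are stated in Section 2, proved in Section 3, and illustrated in Section 4.

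*Basic notations.* Vector fields act on functions by differentiation. Thus $Fy$ is the $y$-component of $F$, and $\operatorname{ad}_FF'=[F,F']=FF'-F'F$. We also use the following.

- For a word $I=(i_1,\dots,i_k)$, possibly empty, $F_I=F_{i_1}\cdots F_{i_k}$ and $\operatorname{ad}_I=\operatorname{ad}_{F_{i_1}}\cdots\operatorname{ad}_{F_{i_k}}$.
- A bracket $B$ of length $|B|=j$ is a field $[F_{i_1},[\dots,F_{i_j}]]$.
- $\Phi^*F=(D\Phi)^{-1}F\circ\Phi$.
- Finitely many vector functions $b_i$ *span uniformly* on a set if the eigenvalues of $\sum b_ib_i^\top$ have a positive lower bound there.
- $C,c>0$ are constants, independent of the time, the state and $\varepsilon$, which may change from line to line.

## 2 Main Results

### 2.1 Problem statement

Consider the system
$$\dot x=f_0(t,x)+\sum_{k=1}^m u_kf_k(x),\qquad x=(y,z)\in\mathbb R^{n_1}\times D_2, \tag{1}$$
where $D_2\subseteq\mathbb R^{n_2}$ is a convex domain. Put $g_k=f_ky$ and $\mathcal T_\rho=\{\|y\|\le\rho\}\times D_2$. The target is $D^*=\{0\}\times D_2$. Fix $0<\delta<R$, and let $\mathcal B$ be the class of smooth maps on $\mathcal T_R$ that are bounded together with all their derivatives.

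**Assumption 1.**

- **H1.** $f_1,\dots,f_m\in\mathcal B$. The drift is measurable in $t$, and $f_0(t,\cdot)\in\mathcal B$ with bounds independent of $t$.
- **H2.** Along any solution in $\mathcal T_R$ with bounded control, $z$ stays in a compact subset of $D_2$ on bounded time intervals. The same holds with $f_0$ replaced by $0$.
- **H3.** For some $r$, the $y$-components of the brackets of $f_1,\dots,f_m$ of length at most $r$ span uniformly on $\mathcal T_R$.

If $D_2=\mathbb R^{n_2}$, then H2 follows from H1.

**Problem 1.** Find a periodic feedback, as regular as possible, under which $y(t)$ decays exponentially, uniformly over initial states in $\mathcal T_\delta$.

By classical solutions we mean Carathéodory solutions. As in [1], a $\pi_\varepsilon$-solution for a feedback $u(t,x)$ is obtained by applying $u(t,x(i\varepsilon))$ on each interval $[i\varepsilon,(i+1)\varepsilon)$.

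### 2.2 Partially stabilizing control laws

A *tangent field* is a field $X=\sum c_kf_k$ with $c_k\in\mathcal B$ and $Xy=0$ on $D^*$. We also require $c_k=0$ for $\|y\|\ge\delta$. This can be arranged by a cutoff, which changes nothing near $D^*$.

A *tangent flow* $\Phi_\tau$, $\tau\in[0,1]$, is the flow of a finite sum $\sum v_l(\tau)X_l$, with tangent fields $X_l$ and $v_l\in C_c^\infty(0,1)$. The maps $\Phi_\tau$ preserve $\mathcal T_\delta$ and $D^*$. They and their inverses have bounded derivatives. Since $\|X_ly\|\le C\|y\|$, they change $\|y\|$ by a bounded factor. We call $\Phi_1^*f_k$ a *transported field*.

**Definition 1.** A finite family $F_1,\dots,F_M$ of transported fields, containing $f_1,\dots,f_m$, has *degree* $s$ if the $y$-components of its brackets of length at most $s$ span uniformly on $D^*$. The *transverse degree* is the least $s\ge1$ for which such a family exists.

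By H3, the transverse degree is at most $r$. It can be bounded without computing flows.

**Lemma 1.** *Suppose that finitely many iterated brackets of tangent fields $X_l$ and of the $f_k$, each with at most $s$ factors $f_k$, have $y$-components that span uniformly on $D^*$. Then a family of degree $s$ exists.*

Fix a family of degree $s$. Let $F_0$ range over the fields $\Phi_\tau^*f_0(t,\cdot)$, where $t\ge0$, $\tau\in[0,1]$, and $\Phi$ is one of the flows defining the family. Two further conditions will be invoked where stated.

- **H4.** The fields $\operatorname{ad}_IF_0$ with $0\le|I|\le s-1$ are tangent to $D^*$.
- **H5.** There are fields $Y_1,\dots,Y_{n_1}$ and integers $1\le\omega_l\le s$ such that $Y_l$ is a $\mathcal B$-combination of brackets of the $F_i$ of length at most $\omega_l$. On $D^*$, the matrix $(Y_1y,\dots,Y_{n_1}y)$ has a bounded inverse, and $By\in\operatorname{span}\{Y_ly:\omega_l\le|B|\}$ for every bracket $B$ of the $F_i$.

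Put $\mu=0$ if H4 holds and $\mu=1$ otherwise. For $s=1$, H4 says only that $g_0=0$ on $D^*$. Condition H5 is automatic if $n_2=0$.

**Theorem 1.** *Let Assumption 1 hold, and let a family of degree $s$ be given. If $s\ge3$, assume H5. Then there are a bounded continuous map $U(\tau,x)$, $1$-periodic in $\tau$ and independent of $f_0$, and constants $C,\lambda,\bar\varepsilon>0$ with the following property. For $0<\varepsilon\le\bar\varepsilon$, every classical solution of (1) with $u=\varepsilon^{-1}U(t/\varepsilon,x)$ and $x(t_0)\in\mathcal T_\delta$, $t_0\ge0$, extends to all $t\ge t_0$ and satisfies*
$$\|y(t)\|\le C\Big(\|y(t_0)\|^{1/s}e^{-\lambda(t-t_0)/\varepsilon}+\mu\,\varepsilon^{1/s}\Big). \tag{2}$$
*Under H4 the solutions are unique. The map $U$ is smooth outside $D^*$. If $s=1$, it is smooth everywhere, with bounded derivatives.*

With sampling, H5 is not needed.

**Theorem 2.** *Let Assumption 1 hold, and let a family of any degree $s$ be given. There are bounded maps $U_0(\tau,x)$ and $U_1(\tau,x)$, $1$-periodic in $\tau$ and independent of $f_0$, with $U_0$ smooth and $U_1$ Hölder in $x$ with exponent $1/s$, such that the following holds. For small $\varepsilon$ and $x(0)\in\mathcal T_\delta$, the control*
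$$u=\varepsilon^{-1}\big(U_0(t/\varepsilon,x(t))+U_1(t/\varepsilon,x(i\varepsilon))\big),\qquad t\in[i\varepsilon,(i+1)\varepsilon),$$
*yields (2) with $t_0=0$, and*
$$\|y(i\varepsilon)\|\le e^{-\lambda i}\|y(0)\|+C\mu\varepsilon. \tag{3}$$
*If the family is $\{f_1,\dots,f_m\}$, then $U_0=0$. If $f_0=0$, the solutions are the $\pi_\varepsilon$-solutions for a bounded periodic feedback that is $1/s$-Hölder in $x$.*

**Remark 1.** The rank condition and assumption A2 of [1] give H3 with $r=2$, so $\{f_1,\dots,f_m\}$ has degree $2$. For this family, H4 asks that $g_0$ and $f_kg_0-f_0g_k$ vanish on $D^*$, which follows from assumption A4 of [1]. Estimate (2) implies both assertions of [1, Theorem 1], the first by Young's inequality. Theorem 1 therefore gives these conclusions for classical solutions and arbitrary initial times. Compared with [1], we assume more smoothness in $x$, convexity of $D_2$, and extendability also without drift, but no regularity in $t$.

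**Remark 2.** When nontrivial tangent flows are used, $z$ may keep moving on $D^*$. This is what permits exponents better than $1/r$.

### 2.3 Necessary conditions

Let $G=(g_1,\dots,g_m)$, with pseudoinverse $G^+$.

**Assumption 2.** $f_0=0$. On some tube $\mathcal T_\rho$, $0<\rho\le\delta$, the matrix $G$ has constant rank and its nonzero singular values are bounded away from zero.

Put $\Pi=I-G^+G$, and let $\chi(y)$ be a cutoff supported in $\|y\|<\rho$ and equal to $1$ near $0$. The tangent fields
$$X_l=\chi\sum_k\Pi_{kl}f_k,\qquad l=1,\dots,m, \tag{4}$$
satisfy $X_ly\equiv0$. For $x\in D^*$, let $V_j(x)$ be the span of the vectors $By(x)$, where $B$ is any bracket of length at most $j$ of fields transported by means of (4). In particular, $V_1(x)$ is spanned by the columns of $G$ at all states that can be reached from $x$ without changing $y$.

**Theorem 3.** *Let H1, H2 and Assumption 2 hold. Suppose that $V_j(x^*)\ne\mathbb R^{n_1}$ for some $j\ge1$ and $x^*=(0,z^*)$. If $j\ge2$, suppose also that $V_1,\dots,V_j$ have constant dimension on $D^*$ near $x^*$.*

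*(a) There is a unit vector $p$ with the following property. For every $L$ there is $c>0$ such that, for small $\eta>0$, every solution with bounded control, $x(0)=(\eta p,z^*)$, $\int_0^T\|u\|\,dt\le L$ and $\|y(T)\|\le\eta/2$ satisfies*
$$\int_0^T\|\dot y\|\,dt\ge c\,\eta^{1/(j+1)}.$$

*(b) No bounded feedback that is measurable in $t$ and uniformly Lipschitz in $x$ gives, with some $C,\lambda>0$, the estimate*
$$\|y(t)\|\le Ce^{-\lambda t}\|y(0)\|\quad\text{for all small }\|y(0)\|. \tag{5}$$

*(c) If $1/(j+1)<\theta\le1$, no bounded $\varepsilon$-periodic feedback that is uniformly $\theta$-Hölder in $x$ has $\pi_\varepsilon$-solutions that keep $D^*$ invariant and satisfy (5) at the instants $t=i\varepsilon$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $D_2=\mathbb R^{n_2}$ and the $f_k$ periodic in each component of $z$. Let $s$ be the transverse degree.*

*(a) The following are equivalent:*

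- *$s=1$;*
- *$V_1=\mathbb R^{n_1}$ on $D^*$;*
- *some bounded, uniformly Lipschitz feedback gives (5);*
- *for every $\lambda>0$, a smooth periodic feedback with bounded derivatives gives (5) on all of $\mathcal T_\delta$.*

*(b) Suppose that $s\le2$, or that all $V_j$ have constant dimension on $D^*$. For $0<\theta\le1$, a $\theta$-Hölder feedback with the properties listed in Theorem 3(c) exists if and only if $\theta\le1/s$.*

## 3 Proofs of the Theorems

We may assume $r\ge s$.

### 3.1 Auxiliary results

*Proof of Lemma 1.* Brackets with no factor $f_k$ are tangent to $D^*$ and contribute nothing. By the Jacobi identity, a bracket with $j\ge1$ such factors is a linear combination of brackets of length $j$ of the fields $\operatorname{ad}_{X_{l_1}}\cdots\operatorname{ad}_{X_{l_i}}f_k$. We have
$$h^{-1}\big((e^{hX})^*-1\big)F=\int_0^1(e^{\tau hX})^*[X,F]\,d\tau .$$
Hence each of these fields is the limit as $h\to0$, uniformly with all derivatives, of
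$$h^{-i}\big((e^{hX_{l_1}})^*-1\big)\cdots\big((e^{hX_{l_i}})^*-1\big)f_k .$$
This is a linear combination of transported fields. Fix $h$ so small that uniform spanning persists. Then expand the brackets by multilinearity and apply the Cauchy–Schwarz inequality. ∎

A *step along $Z$ with amplitude $\sigma$* is a time interval on which
$$\dot\xi=F_0(t,\xi)+\beta(t)Z(\xi),\qquad\beta\ge0,\quad\int\beta\,dt=\sigma. \tag{6}$$

System (1) can perform a step along $bF_i$, where $b$ is a function and $F_i=\Phi_1^*f_k$, in three stages:

1. Apply the feedback that generates $\Phi$.
2. Apply $u_k=\beta(t)\,b\circ\Phi_1^{-1}$, with a smooth bump $\beta$ and the other controls zero.
3. Apply the feedback that retraces $\Phi$ backwards.

Let $\Psi_t$ be the flow generated by stages 1 and 3 alone. It is always one of the maps $\Phi_\tau$, and it is the identity between steps. The variable $\xi=\Psi_t^{-1}(x)$ satisfies (6) with $Z=bF_i$ and $F_0=\Psi_t^*f_0$. The norms of $y(\xi)$ and $y(x)$ are comparable, $\xi\in\mathcal T_\delta$ exactly when $x\in\mathcal T_\delta$, and $\xi=x$ outside $\mathcal T_\delta$. It therefore suffices to estimate $y(\xi)$.

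A finite sequence of steps, fitted into a unit period, defines a map $U(\tau,x)$. The control $\varepsilon^{-1}U(t/\varepsilon,x)$ performs the same steps in every period of length $\varepsilon$.

**Lemma 2.** *Let $H=[Z_1,[\dots,Z_j]]$. There is a finite sequence of steps along the fields $\pm Z_i$ such that, if all have amplitude $\sigma\le1$, the increment of any smooth function $\psi$ is*
$$\sigma^jH\psi(\xi_{\rm start})+O\Big(\sigma^{j+1}\sup_{|I|=j+1}|Z_I\psi|+\int\max_{|I|\le j}|F_0Z_I\psi|\,dt\Big).$$
*The supremum and the integral are taken along the trajectory, and the implied constant depends only on $j$.*

*Proof.* Take $S_j=(Z_j)$ and $S_i=(Z_i,S_{i+1},-Z_i,S_{i+1}^{-1})$, where inversion reverses the order and the signs. Use the sequence $S_1$. Write the increment as $\int(F_0\psi+\beta Z\psi)\,dt$, and substitute the same identity $j$ times into the terms containing only factors $\beta$. The terms evaluated at $\xi_{\rm start}$ form the truncation at degree $j$ of the product of the formal exponentials $e^{\pm\sigma Z_i}$. This product is an iterated group commutator and equals $1+\sigma^jH+O(\sigma^{j+1})$. The other terms have the stated bound. ∎

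Given a family of fields and an open set $N\subseteq D^*$, we say that $\psi$ has *order at least $k$* if $F_I\psi=0$ on $N$ for all words with $0\le|I|<k$. Orders add under multiplication. Let $\mathcal H_i$ consist of the combinations, with smooth coefficients, of brackets of length at most $i$. Then $[\mathcal H_i,\mathcal H_{i'}]\subseteq\mathcal H_{i+i'}$.

**Lemma 3.** *Let $Y_l\in\mathcal H_{\omega_l}$, $\omega_l\le j$, be finitely many fields whose $y$-components are independent on $N$. Suppose that on $N$ we have $By\in\operatorname{span}\{Y_ly:\omega_l\le|B|\}$ whenever $|B|\le j$. If a smooth vector $p(z)$ is orthogonal to all $Y_ly$ on $N$, there is a function $\varphi=p(z)^\top y+O(\|y\|^2)$ of order at least $j+1$.*

*Proof.* Choose functions $\eta_l$, linear in $y$, with $Y_{l'}\eta_l=\delta_{ll'}$ on $N$. Write $Y^\alpha=Y_1^{\alpha_1}Y_2^{\alpha_2}\cdots$. For every smooth $b$,
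$$Y^{\alpha'}(b\,\eta^\alpha)=\alpha!\,b\,\delta_{\alpha\alpha'}\quad\text{on }N,\qquad|\alpha'|\le|\alpha|. \tag{7}$$
Start with $\varphi=p^\top y$. For $k=2,\dots,j$ in turn, subtract from $\varphi$ the sum of $(Y^\alpha\varphi)(0,z)\,\eta^\alpha/\alpha!$ over $|\alpha|=k$, $\omega\cdot\alpha\le j$. By (7), the final function satisfies $Y^\alpha\varphi=0$ on $N$ whenever $\omega\cdot\alpha\le j$.

We show by induction on $k$ that $B_1\cdots B_k\varphi=0$ on $N$ if $B_i\in\mathcal H_{j_i}$ and $\sum j_i\le j$. Interchanging two neighbors produces a term with $k-1$ factors, so on $N$ the expression is symmetric in the $B_i$. On $N$, the leftmost factor is a combination of the $Y_l$ with $\omega_l\le j_1$, plus a vector tangent to $N$. The latter annihilates $B_2\cdots B_k\varphi$, which vanishes on $N$. Replacing the factors one at a time leaves a combination of the values $Y^\alpha\varphi$ with $\omega\cdot\alpha\le j$, and these vanish. ∎

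### 3.2 Proof of Theorem 1

We first construct a Lyapunov function. Given a bounded function $a>0$, put
$$W=\log a,\qquad Z_i=aF_i,\qquad\Omega=1+\mu a^{-s}.$$
Let $\mathcal A$ be the algebra of smooth functions $b$ such that $|Z_Ib|\le C_I$ and $|F_0Z_Ib|\le C_I\Omega$ for all words $I$ and all $F_0$.

**Lemma 4.** *Under the hypotheses of Theorem 1, there are $\rho_0\in(0,\delta)$ and a smooth function $a>0$ on $\mathcal T_{\rho_0}\setminus D^*$, with bounded derivatives outside every smaller tube, such that:*

- *(L1) $c\|y\|\le a\le C\|y\|^{1/s}$;*
- *(L2) $Z_iW\in\mathcal A$ and $|F_0W|\le C\Omega$;*
- *(L3) at each point there is a vector $Y=\sum_{|B|\le s}c_Ba^{|B|}B$ with $|c_B|\le C$, $YW\ge c$ and $Y\log\|y\|\ge c$.*

*For $s=1$ one can take $a=\|y\|$.*

*Proof.* For (L2) it suffices to find a set $\mathcal S$ of bounded functions with two properties. The algebra generated by $\mathcal S$ must contain $Z_iW$ and $Z_i\mathcal S$. The derivatives $F_0W$ and $F_0b$, $b\in\mathcal S$, must be $O(\Omega)$. We take $\rho_0$ so small that the brackets of length at most $s$ still span uniformly.

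*Case 1: $s=1$, or H5 holds.* If $s=1$, put $\varphi_l=y_l$ and $\omega_l=1$. Otherwise apply Lemma 3 with $j=\omega_l-1$ to the $l$-th vector of the basis dual to $(Y_{l'}y)$. This gives $\varphi_l\in\mathcal B$ of order at least $\omega_l$ on $D^*$, with $Y_{l'}\varphi_l=\delta_{ll'}$ there. On a thin tube, $(\varphi,z)$ are coordinates with uniform bounds, and $\|\varphi\|$ is comparable to $\|y\|$. With $\nu=s!$, define
$$a^{2\nu}=\sum_l\varphi_l^{2\nu/\omega_l}.$$
Then (L1) holds.

A function $\psi\in\mathcal B$ of order at least $k$, $k\le s$, is $O(a^k)$. This is clear for $s=1$. Under H5, expand $\psi=\sum_{|\alpha|<k}c_\alpha(z)\varphi^\alpha+O(\|\varphi\|^k)$. The remainder and the terms with $\omega\cdot\alpha\ge k$ are $O(a^k)$ and have order at least $k$. So the sum of the other terms also has order at least $k$. If one of them were nonzero, choose it with least $|\alpha|$ and apply $Y^\alpha$. By (7), with $\varphi$ in place of $\eta$, we would get $c_\alpha=0$, a contradiction.

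Let $\mathcal S$ consist of $a$ and all these quotients $\psi/a^k$, $0\le k\le s$. For any vector $Z$,
$$ZW=\sum_l\frac1{\omega_l}\Big(\frac{\varphi_l}{a^{\omega_l}}\Big)^{2\nu/\omega_l-1}\frac{Z\varphi_l}{a^{\omega_l}},\qquad Z\frac\psi{a^k}=\frac{Z\psi}{a^k}-k\,\frac\psi{a^k}\,ZW. \tag{8}$$
Since $F_i$ lowers the order by at most one, (8) gives the first property of $\mathcal S$. For $\mu=1$, the second property holds because $F_0\psi$ is bounded. For $\mu=0$, use the Leibniz formula
$$F_IF_0\psi=\sum_{J\subseteq I}(\operatorname{ad}_JF_0)\,F_{I\setminus J}\psi .$$
For $|I|<k$, each term is a tangential derivative of a function vanishing on $D^*$. Thus $F_0\psi$ has order at least $k$, and $F_0\psi/a^k$ is bounded uniformly in $F_0$. This proves (L2).

If $s=1$, (L3) follows by solving $Yy=y$. Under H5, consider the matrix with entries $a^{\omega_l-\omega_{l'}}Y_l\varphi_{l'}$. They are bounded for $\omega_l<\omega_{l'}$ and equal $\delta_{ll'}+O(a)$ otherwise. The matrix is thus unipotent triangular up to $O(a)$, and it has a bounded inverse for small $\rho_0$. Hence there is $Y=\sum c_la^{\omega_l}Y_l$ with bounded $c_l$ and $Y\varphi=\varphi$. By (8), $YW\ge1/s$. Moreover, $\|Y\|\le Ca$, and $\varphi$ is a boundedly invertible linear function of $y$ up to $O(\|y\|^2)$. Therefore $Yy=y+O(a\|y\|)$, which gives (L3).

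*Case 2: $s=2$, without H5.* Let $K\ge1$, and let $e_l$ be the standard basis of $\mathbb R^{n_1}$. Let $q$ range over the vectors $aF_iy$ and $Ka^2e_l$, with $d_q=1$ and $d_q=2$ respectively. Put
$$Q=\sum_qqq^\top,\qquad\langle v,\tilde v\rangle=v^\top Q^{-1}\tilde v,\qquad|v|_Q=\langle v,v\rangle^{1/2}.$$
For $y\ne0$, the quantity $\langle y,y\rangle$ decreases strictly from $\infty$ to $0$ as the parameter $a$ increases. Define $a(x)$ by $\langle y,y\rangle=1$. Then
$$y=\sum_q\langle y,q\rangle q,\qquad\sum_q\langle y,q\rangle^2=1,\qquad|q|_Q\le1,\qquad|v|_Q\le\frac{\|v\|}{Ka^2}. \tag{9}$$
Hence $Ka^2\le\|y\|\le C(a+Ka^2)$, which gives (L1). The derivative of $\langle y,y\rangle$ with respect to $\log a$ is $-2\Delta$, where $\Delta=\sum d_q\langle y,q\rangle^2\in[1,2]$. The implicit function theorem gives the required smoothness.

Let $\mathcal V$ consist of $y$, the vectors $aF_iy$, and all $a^2\psi$ with vector-valued $\psi\in\mathcal B$. Each of them is bounded in $|\cdot|_Q$. Write $Z^\circ$ for differentiation along $Z$ with $a$ held fixed. Then $Zv=Z^\circ v+d_v(ZW)v$, with $d_v=0,1,2$ for the three types. Differentiating $Q^{-1}$ gives
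$$Z\langle v,\tilde v\rangle=\langle Zv,\tilde v\rangle+\langle v,Z\tilde v\rangle-\sum_q\big(\langle v,Zq\rangle\langle q,\tilde v\rangle+\langle v,q\rangle\langle Zq,\tilde v\rangle\big). \tag{10}$$
With $v=\tilde v=y$, this becomes
$$\Delta\cdot ZW=\langle y,Zy\rangle-\sum_q\langle y,q\rangle\langle y,Z^\circ q\rangle. \tag{11}$$

Let $\mathcal S$ consist of $a$, $1/\Delta$, and the products $\langle v,\tilde v\rangle$ with $v,\tilde v\in\mathcal V$. Since $Z_i^\circ\mathcal V\subseteq\mathcal V\cup a\mathcal V$, formulas (10) and (11) give the first property of $\mathcal S$. They also give the second for $\mu=1$, because $|F_0^\circ v|_Q\le Ca^{-2}$.

Let $\mu=0$, and put $A=\partial_y(F_0y)(0,z)$. By H4,
$$F_0y=Ay+O(\|y\|^2),\qquad F_0F_iy=F_iF_0y=A\,F_iy\ \text{ on }D^*.$$
Since $\|y\|\le Ca$, it follows that $F_0^\circ v=Av+O(a^2)$ for every $v\in\mathcal V$. The terms containing $A$ cancel in (10) and (11), because $\sum_q\langle q,v\rangle q=v$. The other terms are bounded by (9). This proves (L2).

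Finally, (9) gives $y=a\sum c_iF_iy+Ka^2d$ with $|c_i|\le1$ and $\|d\|\le1$. Choose a combination $Y'$ of brackets of length at most $2$ with $Y'y=d$ and with coefficients bounded independently of $K$. Put $Y=a\sum c_iF_i+Ka^2Y'$. Then $Yy=y$, and
$$|Y^\circ q|_Q\le\frac{Ca(a+Ka^2)}{Ka^2}=C(K^{-1}+a),$$
with $C$ independent of $K$. Since $a^2\le\rho_0/K$, formula (11) gives $\Delta\cdot YW\ge1/2$ for large $K$. Fixing such a $K$ proves (L3). ∎

*Step 1: extension of $a$.* Let $W_1=\log(k_0\|y\|^2)$, where $\log(k_0\rho_0^2/4)\ge\sup W+1$. Let $h$ be smooth and convex, with $h(t)=\max(t,0)$ for $|t|\ge1$. Replace $W$ by $W_1+h(W-W_1)$.

By (L1), the new function equals the old one on a thin tube. It equals $W_1$ for $\|y\|\ge\rho_0/2$, so it extends to $\mathcal T_R\setminus D^*$. Its differential is a convex combination of the old $dW$ and $dW_1$. Thus the new $a=e^W$ satisfies (L1) and (L2) on $\mathcal T_R\setminus D^*$, and (L3) on $\mathcal T_{\rho_0}\setminus D^*$. Also,
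$$a\le k_0\delta^2\ \text{ on }\mathcal T_\delta,\qquad a=k_0\|y\|^2\ \text{ outside }\mathcal T_\delta. \tag{12}$$
By (L2), $a\in\mathcal A$ and $\mathcal B\subseteq\mathcal A$.

*Step 2: a direction of decrease.* Let $\chi_0(y)\ge0$ be smooth, zero for $\|y\|\le\rho_0/2$, and one for $\|y\|\ge\rho_0$. Put
$$E=-\sum_{|B|\le s}a^{2|B|}(BW)B-\chi_0\sum_{|B|\le r}(BW)B. \tag{13}$$
By (L3) and H3, $EW\le-c_0<0$.

We claim that every field $ba^jB$, with $b\in\mathcal A$ and $|B|=j$, is a finite sum of brackets of length at most $j$ of fields $b'Z_i$, $b'\in\mathcal A$. This is clear for $j=1$. For $B=[F_i,B']$ and $H=ba^{j-1}B'$,
$$ba^jB=[Z_i,H]-\big(Z_ib+(j-1)b\,Z_iW\big)a^{j-1}B'+(HW)Z_i .$$
By the induction hypothesis and (L2), $HW\in\mathcal A$, and the claim follows. In particular, $a^{|B|}BW\in\mathcal A$. So $E=H_1+\dots+H_J$, where the $H_l$ are brackets of this kind.

If $s=1$, the first sum in (13) equals $\sum(y^\top F_iy)F_i$ near $D^*$, so its coefficients belong to $\mathcal B$. In the brackets arising from the second sum, the innermost factor is supported in $\operatorname{supp}\chi_0$. We may therefore multiply all their factors by a cutoff that equals $1$ near this support and $0$ near $D^*$. All factors then have the form $bF_i$ with $b\in\mathcal B$.

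*Step 3: the closed-loop system.* In each period, perform the sequences of Lemma 2 for $H_1,\dots,H_J$, with amplitudes $\kappa^{1/|H_l|}$, where $0<\kappa<1$. The steps are along fields $abF_i$ with bounded $b$, and $a\to0$ at $D^*$. Hence the resulting map $U$ has the stated regularity.

Put $a=0$ on $D^*$ and $a_*=(\Lambda\mu\varepsilon)^{1/s}$, with $\Lambda>0$ to be chosen. Consider a time interval on which $a(\xi)>a_*$ and $\|y\|<R$. On each subinterval of length at most $\varepsilon$,
$$\int\Omega\,dt\le\Gamma:=\varepsilon+1/\Lambda .$$
By (L2), $W$ and the $H_lW$ vary on such a subinterval by at most $C_0\kappa^{1/r}+C\Gamma$. Here $C_0$ depends neither on $\kappa$ nor on $f_0$. By Lemma 2, after enlarging the constants, the increment of $W$ over a full period is at most
$$-c_0\kappa+C_0\kappa^{1+1/r}+C\Gamma .$$

Choose $\kappa$ small, independently of $f_0$, and put $\lambda=c_0\kappa/2$. Then choose $\Lambda$ large and $\bar\varepsilon$ small so that this increment is at most $-\lambda$, and
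$$2(C_0\kappa^{1/r}+C\Gamma+\lambda)\le\log(R/\delta),\qquad a_*\le k_0\delta^2 .$$
Any time interval consists of full periods and at most two partial ones. Applying these bounds from $t_0$, or from the last time at which $a=a_*$, we obtain
$$a(\xi(t))\le\frac R\delta\max\Big\{a(\xi(t_0))\,e^{-\lambda(t-t_0)/\varepsilon},\ a_*\Big\}$$
as long as $\|y\|<R$. By (12), this implies $\|y(t)\|^2\le R\delta<R^2$. So H2 gives existence for all $t\ge t_0$, and (L1) gives (2).

If $\mu=0$, solutions starting on $D^*$ stay there. Other solutions never reach $D^*$, because $W$ varies by a bounded amount in each period. Both on $D^*$ and on its complement the equation is smooth in $x$, which proves uniqueness. ∎

### 3.3 Proof of Theorem 2

Use pseudoinverses and a cutoff, taking brackets of length at most $s$ near $D^*$ and H3 elsewhere. This gives
$$-y=\sum_{|B|\le s}b_B\,By+\sum_{|B|\le r}b'_B\,By,$$
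where $b_B,b'_B\in\mathcal B$, $b_B=O(\|y\|)$, and $b'_B=0$ on a thin tube. Let $\chi_1(y)$ be a cutoff that vanishes near $0$ and equals $1$ on the supports of the $b'_B$.

Freeze these functions at the sampled state $x^0$. For $|B|=j$, write $b_BB$ as a bracket whose factors have the constant coefficients
$$\operatorname{sign}(b_B)|b_B|^{1/j},\ |b_B|^{1/j},\dots,|b_B|^{1/j}.$$
For $b'_BB$, use the coefficients $b'_B,\chi_1,\dots,\chi_1$. All these coefficients are $1/s$-Hölder in $x^0$ and vanish on $D^*$. Perform the sequences of Lemma 2 with amplitudes $\kappa^{1/j}$. Stages 1 and 3 of the steps define $U_0$, and stage 2 defines $U_1$.

The steps amount to flows of the $F_i$ for a total time $\ell\le C\kappa^{1/r}\|y^0\|^{1/s}$. For small $\kappa$ and $\varepsilon$, all curves below therefore remain in $\|y\|<R$. Without drift, Lemma 2 with $\psi=y$ shows that the period ends at
$$y=(1-\kappa)y^0+O(\kappa^{1+1/r}\|y^0\|). \tag{14}$$
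Here we used that the second group of steps is active only when $\|y^0\|$ is bounded below.

To include the drift, let $\Theta_t$ be the flow of the driftless $\xi$-equation from time $t$ to time $\varepsilon$. Put $P(t)=y(\Theta_t(\xi(t)))$. Then $P(0)$ is given by (14), $P(\varepsilon)=y(\varepsilon)$, and
$$\dot P=\big(((\Theta_t)_*F_0)\,y\big)(\Theta_t(\xi(t))).$$
The map $\Theta_t$ is a composition of a bounded number of flows of the $F_i$. By Taylor's formula, $(\Theta_t)_*F_0$ is a bounded combination of the fields $\operatorname{ad}_IF_0$, $|I|\le s-1$, plus $O(\ell^s)$. The $y$-components of these fields are $O(\mu+\|y\|)$. Thus
$$\|\dot P\|\le C(\mu+\|P\|+\|y^0\|).$$
Choose first $\kappa$ and then $\varepsilon$ small. Grönwall's inequality gives
$$\|y(\varepsilon)\|\le(1-\kappa/2)\|y^0\|+C\mu\varepsilon .$$
For small $\varepsilon$ the next sample lies in $\mathcal T_\delta$, and iteration gives (3). Within a period,
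$$\|y(\xi(t))\|\le\|P(t)\|+C\ell\le C(\|y^0\|^{1/s}+\mu\varepsilon).$$
Together with (3), this gives (2) after decreasing $\lambda$.

If $f_0=0$, the solution during a period is a function $\hat x(\tau,x^0)$ of $\tau=t/\varepsilon$ and the sample. It is $1/s$-Hölder in $x^0$ by Grönwall's inequality. The feedback $\varepsilon^{-1}\big(U_0(\tau,\hat x(\tau,x^0))+U_1(\tau,x^0)\big)$ has these solutions as its $\pi_\varepsilon$-solutions. ∎

### 3.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) Choose a unit vector $p\perp V_j(x^*)$. There is a smooth function $\varphi$ near $x^*$ that vanishes on $D^*$, has $d\varphi(x^*)=p^\top dy$, and is annihilated at $x^*$ by every word of length at most $j$ in the fields transported by means of (4). For $j=1$, take $\varphi=p^\top y$. For $j\ge2$, choose brackets whose $y$-components form a basis adapted to $V_1\subseteq\dots\subseteq V_j$ at $x^*$. They remain such a basis nearby. Then apply Lemma 3 to the orthogonal projection of $p$ onto $V_j^\perp$.

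Let $\ell=\int_0^T\|\dot y\|\,dt$. We may assume that $\ell$ is small, so that $\chi=1$ along the solution. Since $u=\Pi u+G^+\dot y$,
$$\dot x=\sum_lu_l(t)X_l+\sum_kw_k(t)f_k,\qquad w=G^+\dot y,\qquad\int_0^T\|w\|\,dt\le C\ell .$$
Let $\Phi_t$ be the flow of $\sum u_l(t)X_l$, and put $\xi=\Phi_t^{-1}(x)$. Then $y(\xi)=y(x)$ and
$$\dot\xi=\sum_kw_k(t)\,(\Phi_t^*f_k)(\xi).$$

The derivatives of the fields $\Phi_t^*f_k$ have bounds depending only on $L$. So $\xi$ stays within $\eta+C\ell$ of $x^*$. Approximating $u$ in $L^1$ by smooth compactly supported controls shows that these fields are limits of transported fields, locally uniformly with all derivatives. Hence words of length at most $j$ in them annihilate $\varphi$ at $x^*$, and give $O(\eta)$ at $(\eta p,z^*)$. Iterating the integral equation for $\varphi(\xi)$ yields
$$\varphi(\xi(T))=\eta+O(\eta^2+\eta\ell+\ell^{j+1}).$$
Near $x^*$ we have $|\varphi|\le\frac54\|y\|$, so $|\varphi(\xi(T))|\le\frac58\eta$. For small $\eta$ and $\ell$, this forces $\ell^{j+1}\ge c\eta$.

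(b) Suppose (5) holds, and fix $T$ with $Ce^{-\lambda T}\le1/2$. The solution from $x^*$ remains in $D^*$. By Grönwall's inequality, the solution from $(\eta p,z^*)$ and its derivative differ from it by $O(\eta)$ on $[0,T]$. Thus $\ell=O(\eta)$, contradicting (a).

(c) Take $T$ as in (b), equal to a multiple of $\varepsilon$. On each sampling interval, compare the solution with the one starting from $(0,z(i\varepsilon))$, which has $\dot y=0$. Their controls and states differ by $O(\|y(i\varepsilon)\|^\theta)=O(\eta^\theta)$. Hence $\ell=O(\eta^\theta)$, again contradicting (a). ∎

*Proof of Corollary 1.* The fields (4), and the fields transported by their flows, are periodic in $z$. By compactness, if $V_j=\mathbb R^{n_1}$ on $D^*$, then a family of degree $j$ exists.

For (a), $s=1$ gives smooth stabilizers with any rate by Theorem 1, and these are Lipschitz. A Lipschitz stabilizer forces $V_1=\mathbb R^{n_1}$ on $D^*$ by Theorem 3(b), and this gives $s=1$.

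For (b), sufficiency follows from Theorem 2. If $s\ge2$, minimality of $s$ implies $V_{s-1}(x^*)\ne\mathbb R^{n_1}$ at some $x^*$. Theorem 3(c) with $j=s-1$ then excludes $\theta>1/s$. ∎

## 4 Examples

### 4.1 The rolling disc and longer brackets

The disc of [1, Section 4.1] has $y=(x_1,x_2)$ and
$$f_1=(\cos x_3,\sin x_3,0,1)^\top,\qquad f_2=(0,0,1,0)^\top .$$
The field $f_2$ is tangent to $D^*$, and $f_1y$, $[f_2,f_1]y$ are orthonormal. By Lemma 1, $s=1$. So the square roots in the controls of [1] can be avoided. Here the known persistent excitation mechanism even gives an explicit law:
$$u_1=-\gamma(x_1\cos x_3+x_2\sin x_3),\qquad u_2=\gamma>0 .$$
In the frame rotating with the disc, the position obeys a linear system with the Hurwitz matrix $\gamma\begin{pmatrix}-1&1\\-1&0\end{pmatrix}$.

More generally, let
$$\dot y=u_1(\cos z,\sin z,\dots,\cos kz,\sin kz)^\top,\qquad\dot z=u_2 .$$
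Condition H3 requires $r\ge2k$, so [1, Theorem 1] does not apply for $k\ge2$. The brackets $\operatorname{ad}_{f_2}^if_1$, $i<2k$, span uniformly and contain $f_1$ only once. Hence $s=1$, and Theorem 1 gives smooth exponential stabilizers, also in the presence of any drift satisfying H1 and tangent to $D^*$.

### 4.2 Systems of arbitrary transverse degree

Let $E_1(y),E_2(y)$ be smooth, pointwise independent and bracket generating, with degree of nonholonomy $d$ at $0$. Consider
$$\dot y=u_1\big(\cos z\,E_1(y)+\sin z\,E_2(y)\big),\qquad\dot z=u_2 .$$
Near $D^*$, the flows of (4) are shifts of $z$. So $V_j$ is spanned by the brackets of $E_1,E_2$ of length at most $j$ at $0$. The shifts by $0$ and $\pi/2$ give a family of degree $d$ satisfying H5. By Theorems 2 and 3, $s=d$, and $1/d$ is the optimal exponent in the sense of Corollary 1.

For $E_1=\partial_1-y_2\partial_3$ and $E_2=\partial_2+y_1\partial_3$, H3 requires brackets of length three, while $s=2$. The exponent $1/2$ is attained, and no bounded Lipschitz feedback gives (5).

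### 4.3 The constant rank assumption

Assumption 2 cannot be dropped from Corollary 1. Let
$$\dot y_1=u_1,\qquad\dot y_2=u_2,\qquad\dot y_3=y_1u_2+y_3u_3,\qquad\dot z=u_3 .$$
Every tangent field satisfies $Xy_3=b(z)y_3+O(\|y\|^2)$ for some function $b$. So all transported fields have zero $y_3$-component on $D^*$, and $s=2$. Nevertheless, $u=(-y_1,-y_2,-1)$ gives (5).

### 4.4 Leader-following

Let a unicycle follow a leader whose velocity is only bounded and measurable. Take the position error as $y$, and the heading and the leader's position as $z$. Then $s=1$, and Theorem 1 gives a smooth feedback with ultimate error $O(\varepsilon)$. If the heading must also be matched, as in [1, Section 4.2], Theorem 1 applies with $s=2$. It gives ultimate error $O(\varepsilon^{1/2})$ for classical solutions.

## 5 Conclusions

Under Assumption 1, the exponents in partial stabilization can be governed by the transverse degree, which may be far smaller than the length of the brackets in the rank condition. For the driftless systems of Corollary 1, this degree decides whether smooth exponential stabilization is possible. Under the conditions of part (b), it also gives the best Hölder exponent of a sampled law.

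Two questions are not settled here. One is whether H5 can be removed from Theorem 1 for $s\ge3$. The other is what replaces the necessary conditions when the drift or a change of rank of $G$ assists stabilization.
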